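\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\M}{{\bf M}}
\newcommand{\Call}{\mathcal{C}_{\forall}}
\newcommand{\Cex}{\mathcal{C}_{\exists}}

\title{Lower Bounds for the Weak Core of a Matching Market\\ with Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kamiyama proved that, in a many-to-one market with ties, matroid constraints, and responsive preferences, weakly stable matchings belong to the weak core. We ask how far this inclusion can be improved. The best improvement that uses only the hospitals' rankings of individual doctors is the set of matchings that are in the weak core for every responsive extension of the rankings. For arbitrary matroids, we place this set between two dominance conditions that differ by one doctor. We recognize it in polynomial time under laminar upper quotas. If lower quotas are also allowed, then recognition is NP-complete for one hospital with a strict ranking, and with an independence oracle it needs exponentially many queries. The inclusion also gives a $2$-approximation for a largest matching in the weak core. We prove that every smaller constant factor is NP-hard, even for capacity constraints and strict additive preferences.
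\end{abstract}

\section{Introduction}

A stable matching in the sense of Gale and Shapley~\cite{GS} is protected against deviations by pairs, while a matching in the core is protected against deviations by arbitrary coalitions. When preferences contain ties, each concept has a weak, a strong, and a super version. Bonifacio, Juarez, Neme, and Oviedo~\cite{BJNO} compared these versions in many-to-one markets with capacities and responsive preferences, and Kamiyama~\cite{K} extended their results to matroid constraints. For the strong and super versions, stability and the core agree. For the weak version, there is only the inclusion $\mathcal{S} \subseteq \mathcal{C}$, where $\mathcal{S}$ is the set of weakly stable matchings and $\mathcal{C}$ is the weak core.\footnote{The weak core excludes only deviations from which every member of the coalition strictly gains. It can be larger than $\mathcal{S}$ even without ties.}

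The two equalities imply that membership in the strong core and the super core can be tested in polynomial time from the hospitals' rankings of individual doctors. The weak core also depends on how these rankings are extended to sets of doctors. Let $\Call$ (resp.\ $\Cex$) be the set of matchings that are in the weak core for every (resp.\ some) responsive extension. Then
\[
\mathcal{S} \subseteq \Call \subseteq \mathcal{C} \subseteq \Cex,
\]
and $\Call$ is the largest set determined by the rankings that can replace $\mathcal{S}$ in Kamiyama's inclusion.

Properties that hold for every or for some extension were studied in allocation problems by Bouveret, Endriss, and Lang~\cite{BEL} and by Aziz, Bir\'o, Lang, Lesca, and Monnot~\cite{ABLLM}. In their setting, and likewise under a capacity constraint, responsiveness forces exactly the comparisons given by stochastic dominance. In the model of~\cite{K}, responsiveness applies only to exchanges between independent sets, and this description fails. What takes its place is a reachability problem for improving exchanges. The closest result on reachability that we know is due to Kobayashi, Mahara, and Schwarcz~\cite{KMS}, who proved an exponential query lower bound for reconfiguring common bases of two matroids. Hardness of testing coalitional stability is known in other models. Kawase and Iwasaki~\cite{KI} proved it for submodular utilities and for constraints beyond matroids, and Bir\'o and Cs\'aji~\cite{BC} proved it for many-to-many markets.

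The inclusion $\mathcal{S} \subseteq \mathcal{C}$ also has a quantitative consequence. The algorithm of Fleiner~\cite{F}, applied after breaking ties, finds a weakly stable matching. Such a matching is a maximal common independent set of two matroids, so it is at least half as large as any matching. Hence a largest matching in $\mathcal{C}$ can be approximated within a factor of $2$. For a largest matching in $\mathcal{S}$, Cs\'aji, Kir\'aly, and Yokoi~\cite{CKY} achieved the factor $3/2$.

In this paper, we determine limits of the inclusion in both respects.
\begin{itemize}
\item For arbitrary matroids, a stochastic dominance condition is necessary for membership in $\Call$, and the same condition with one spare doctor is sufficient. The spare doctor cannot be dropped (Theorem~\ref{thm:margin}).
\item Under laminar upper quotas, membership in $\Call$ and in $\Cex$ can be decided in polynomial time, with ties allowed (Theorem~\ref{thm:laminar}). The main tool is an exchange lemma for general matroids that resembles Euler's theorem on closed trails (Lemma~\ref{lem:euler}).
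\item Under laminar lower and upper quotas, these problems are NP-complete and coNP-complete, respectively, for one hospital with a strict ranking (Theorem~\ref{thm:np}). With an independence oracle, both need exponentially many queries (Theorem~\ref{thm:oracle}).
\item Unless $\mathrm{P} = \mathrm{NP}$, the factor $2$ for a largest matching in $\mathcal{C}$ cannot be replaced by a smaller constant, even for capacity constraints and strict additive preferences (Theorem~\ref{thm:size}).
\end{itemize}

\section{Preliminaries}

We abbreviate $X \cup \{x\}$, $X \setminus \{x\}$, and $\{1,\dots,n\}$ to $X+x$, $X-x$, and $[n]$. For a real function $w$, we write $w(X) := \sum_{x \in X} w(x)$.

\subsection{Matroids}

We follow Oxley~\cite{O}. For a matroid $\M = (U,\mathcal{I})$, we denote the rank function by $r$, the closure by $\cl$, and the restriction to and contraction of $F \subseteq U$ by $\M|F$ and $\M/F$. We use the following standard facts about independent sets $X,Y,Z$.
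\begin{description}
\item[(F1)] If $Y \subseteq \cl(X)$ and $|Y| = |X|$, then $\cl(Y) = \cl(X)$.
\item[(F2)] If $Y \subseteq X$ and $\cl(Z) = \cl(Y)$, then $Z$ is disjoint from $X \setminus Y$, and $(X \setminus Y) \cup Z$ is an independent set with closure $\cl(X)$.
\item[(F3)] If $X \cup Y$ is independent, then $\cl(X) \cap \cl(Y) = \cl(X \cap Y)$.
\item[(F4)] If $X,Y$ are bases and $e \in X \setminus Y$, then $X-e+f$ and $Y-f+e$ are both bases for some $f \in Y \setminus X$ (Brualdi~\cite{B}).
\end{description}

Let $\mathcal{P}$ be a laminar family on $U$, i.e., any two members are disjoint or nested. We call its members \emph{classes}. Given non-negative integer upper quotas $c(P)$, the sets $X$ with $|X \cap P| \le c(P)$ for all $P \in \mathcal{P}$ are the independent sets of a \emph{laminar matroid}.

Suppose that integer lower quotas $\ell(P)$ and an integer $n$ are also given. The $n$-element sets $X$ with $\ell(P) \le |X \cap P| \le c(P)$ for all $P \in \mathcal{P}$ are the bases of a matroid, provided that one such set exists (see Fleiner and Kamiyama~\cite{FK}). We call it a \emph{laminar matroid with lower quotas}. Such constraints were studied by Huang~\cite{Hu}. Independence of a set $X$ can be tested in polynomial time. Indeed, for each class $P$, the sizes of the sets between $X \cap P$ and $P$ that meet all quotas inside $P$ form an interval, and these intervals can be computed from the smallest classes upward. Matroids of both kinds are given to an algorithm by their classes and quotas.

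\subsection{Setting}

A market consists of a simple bipartite graph with a set $D$ of \emph{doctors}, a set $H$ of \emph{hospitals}, and an edge set $E$. For $F \subseteq E$, let $F(v)$ be the set of edges of $F$ at the vertex $v$. Each doctor $d$ has a weak order $\succsim_d$ on $E(d) \cup \{\emptyset\}$ whose unique worst element is $\emptyset$. Each hospital $h$ has a loopless matroid $\M_h = (E(h),\mathcal{I}_h)$ and a weak order $\succsim_h$ on $E(h)$, called its \emph{ranking}. A \emph{matching} is a set $\mu \subseteq E$ with $|\mu(d)| \le 1$ for all $d \in D$ and $\mu(h) \in \mathcal{I}_h$ for all $h \in H$.

A \emph{responsive extension} of the ranking of $h$ is a weak order on $\mathcal{I}_h$, also written $\succsim_h$, with the following properties for all $I \in \mathcal{I}_h$ and $f \in I$.
\begin{itemize}
\item $I \succ_h I-f$.
\item If $e \notin I$ and $I-f+e \in \mathcal{I}_h$, then $I-f+e \succsim_h I$ holds exactly when $e \succsim_h f$.
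\end{itemize}
It is \emph{additive} if it compares sets by their total weight, for some positive weights on $E(h)$.

\subsection{Stable matchings and the weak core}

For a matching $\mu$ and a hospital $h$, define
\[
A_\mu(h) := \{(d,h) \in E \mid (d,h) \succ_d \mu(d)\}.
\]
This set is disjoint from $\mu(h)$. The matching $\mu$ is \emph{weakly stable} if, for every $h$, no edge of $A_\mu(h)$ can be added to $\mu(h)$, or exchanged for a strictly worse edge of $\mu(h)$, without losing independence.

Fix a responsive extension for each hospital. A non-empty set $C \subseteq D \cup H$ \emph{blocks} $\mu$ if some matching $\sigma$ has no edge with exactly one end in $C$ and satisfies $\sigma(v) \succ_v \mu(v)$ for all $v \in C$. The \emph{weak core} $\mathcal{C}$ consists of the matchings that no set blocks. The sets $\Call$ and $\Cex$ are the intersection and the union of the weak cores over all choices of extensions.

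\begin{lemma}\label{lem:local}
A matching $\mu$ belongs to $\mathcal{C}$ if and only if $\mu(h) \succsim_h X$ for every hospital $h$ and every independent set $X \subseteq A_\mu(h)$.
\end{lemma}
\begin{proof}
If $X \succ_h \mu(h)$, then $h$ and the doctors covered by $X$ block $\mu$ with $\sigma := X$. Conversely, let $C$ block $\mu$ with $\sigma$. Every doctor in $C$ is matched in $\sigma$, so $C$ contains a hospital $h$. We have $\sigma(h) \subseteq A_\mu(h)$ and $\sigma(h) \succ_h \mu(h)$.
\end{proof}

\subsection{Useful lemmas}

Let $\M = (U,\mathcal{I})$ be a matroid with a weak order $\succsim$ on $U$, and define $w(e) := |\{f \in U \mid e \succsim f\}|$. A \emph{step} turns an independent set into another independent set by adding an element, or by replacing an element $f$ with a new element $e \succsim f$. A \emph{chain} is a possibly empty sequence of steps. We write $J \sqsubseteq I$ if there is a chain from $J$ to $I$, and $J \sqsubset I$ if in addition $w(J) < w(I)$.

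In a market, these notions refer to the matroid and ranking of the hospital in question. Let $B_\mu(h)$ be any base of $\M_h|A_\mu(h)$ that maximizes $w$. The greedy algorithm finds one. The next lemma combines the exchange argument of~\cite{K} with the description of forced comparisons by improving sequences, which is familiar from CP-nets~\cite{CP}.

\begin{lemma}\label{lem:chain}
Let $\mu$ be a matching. Then $\mu \in \Call$ if and only if $B_\mu(h) \sqsubseteq \mu(h)$ for every $h \in H$. Furthermore, $\mu \notin \Cex$ if and only if $\mu(h) \sqsubset B_\mu(h)$ for some $h \in H$.
\end{lemma}
\begin{proof}
Fix $h$. A step either increases $w$ or exchanges two tied elements, and in the latter case it can be reversed. Thus $\sqsubset$ is the strict part of the preorder $\sqsubseteq$. A weak order on $\mathcal{I}_h$ is a responsive extension exactly when $J \sqsubseteq I$ implies $I \succsim_h J$ and $J \sqsubset I$ implies $I \succ_h J$. Every linear extension of the partial order on the equivalence classes of $\sqsubseteq$ gives such a weak order, and two incomparable classes can be placed in either order. Hence $I \succsim_h J$ (resp.\ $I \succ_h J$) holds in all responsive extensions if and only if $J \sqsubseteq I$ (resp.\ $J \sqsubset I$).

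Let $B := B_\mu(h)$, and let $X \subseteq A_\mu(h)$ be independent. Extend $X$ to a base $Y$ of $\M_h|A_\mu(h)$. If $Y \ne B$, then (F4) gives $e \in B \setminus Y$ and $f \in Y \setminus B$ such that $B-e+f$ and $Y-f+e$ are bases. The choice of $B$ implies $e \succsim f$, so a step brings $Y$ closer to $B$. Therefore $X \sqsubseteq B$.

By Lemma~\ref{lem:local}, we have $\mu \in \mathcal{C}$ exactly when $\mu(h) \succsim_h B_\mu(h)$ for all $h$. Both assertions follow, since the extensions of different hospitals are chosen independently.
\end{proof}

For $s \in \{0,1\}$, we write $J \le_s I$ if
\[
|\{e \in I \mid e \succsim f\}| \ge |\{e \in J \mid e \succsim f\}| + s \qquad \text{for every } f \in J.
\]
The relation $J \le_0 I$ is stochastic dominance. It says that $|I| \ge |J|$ and that, for each $k \le |J|$, the $k$th best element of $I$ is at least as good as the $k$th best element of $J$.

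\begin{lemma}\label{lem:margin}
Let $I,J$ be independent sets. If $J \sqsubseteq I$, then $J \le_0 I$. If $I \cap J = \emptyset$ and $J \le_1 I$, then $J \sqsubseteq I$.
\end{lemma}
\begin{proof}
No step decreases the number of elements that are at least as good as a given element. This gives the first assertion.

We prove the second by induction on $|J|$. If $J = \emptyset$, we add the elements of $I$ one by one. Otherwise, more than $|J|$ elements of $I$ are at least as good as a worst element of $J$. For one of them, say $e$, the set $J+e$ is independent. Let $g$ be a best element of $\{f \in J \mid e \succsim f\}$. Replacing $g$ with $e$ is a step.

We have $J-g \le_1 I-e$. Indeed, let $f \in J-g$. If $e \succsim f$, then $g \succsim f$, and both counts for $f$ drop by one. Otherwise, the count in $I$ is unchanged. Induction gives a chain from $J-g$ to $I-e$ in $\M/\{e\}$. Adding $e$ to each of its sets gives a chain from $J-g+e$ to $I$.
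\end{proof}

In the rest of this subsection, $I = \{i_1,\dots,i_n\}$ and $J = \{j_1,\dots,j_n\}$ are independent sets of size $n$, each listed from best to worst, and $J \le_0 I$. For $T \subseteq [n]$, define $I_T := \{i_k \mid k \in T\}$, and define $J_T$ similarly. Let
\[
U_k := \{u \in U \mid i_k \succsim u \succsim j_k\}.
\]
We call $T$ \emph{tight} if $U_k \subseteq \cl(J_T)$ for every $k \in T$. The proof of the next lemma enlarges a partial chain by inserting detours, as in Hierholzer's construction of an Euler tour~\cite{Hi}.

\begin{lemma}\label{lem:euler}
If no non-empty subset of $[n]$ is tight, then $J \sqsubseteq I$.
\end{lemma}
\begin{proof}
A \emph{state} is a tuple $x = (x_1,\dots,x_n)$ of distinct elements that form an independent set. We also regard it as a set, and we write $x_T := \{x_k \mid k \in T\}$. A \emph{move} at position $k$ replaces $x_k$ with an element $e \notin \cl(x)$ such that $e \succsim x_k$. Every move is a step. Let $x[R]$ be the tuple obtained from $x$ by putting $i_k$ at every position $k \in R$.

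Suppose that $x$ is a state, $x_k = j_k$ for all $k \in R$, and $x[R]$ is a state. To \emph{sweep} $R$ is to make moves that replace $j_k$ with $i_k$, at distinct positions $k \in R$, until none is available. The resulting state spans every entry of $x[R]$. By (F1),
\begin{equation}\label{eq:sweep}
\text{sweeping $R$ from $x$ ends in a state with closure $\cl(x[R])$.}
\end{equation}

A \emph{tour} is a sequence of moves through states $x^0 = (j_1,\dots,j_n), x^1,\dots,x^m$ such that $\cl(x^m) = \cl(I)$ and $x^m_k = i_k$ for every position $k$ at which a move is made. Sweeping $[n]$ gives a tour. Choose a tour that minimizes the size of the set $R$ of positions at which no move is made. If $R = \emptyset$, then $J \sqsubseteq I$. Assume that $R \neq \emptyset$.

Let $N_t$ be the set of positions at which no move is made after $x^t$ is reached. Thus $N_0 = R$. We claim that
\begin{equation}\label{eq:cap}
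\bigcap_{s=t}^{m} \cl(x^s) = \cl(x^t_{N_t}) \qquad (0 \le t \le m).
\end{equation}
This is clear for $t = m$. For $t<m$, the set $x^t \cup x^{t+1}$ is independent, and $x^t \cap x^{t+1}_{N_{t+1}} = x^t_{N_t}$. Hence \eqref{eq:cap} follows from (F3) by backward induction. We now construct a tour that leaves fewer positions unmoved.

First, assume that $I_R \not\subseteq \cl(J_R)$. By \eqref{eq:cap}, there is a largest $t$ with $I_R \not\subseteq \cl(x^t)$, and $t<m$ because $\cl(x^m) = \cl(I)$. Put $x := x^t$, $y := x^{t+1}$, $N := N_{t+1}$, and $L := \cl(y_N)$. Let the move from $x$ to $y$ replace $a$ with $e$. Its position is outside $R$.

The choice of $t$ and \eqref{eq:cap} give $I_R \subseteq L$. For $k \in N \setminus R$, the last move at $k$ has already been made, so $y_k = i_k$. Thus $\cl(I_N) = L$ by (F1). By (F2), $y[R]$ is a state with closure $\cl(y)$. Since $a \notin \cl(y)$, the set $y[R]+a$ is independent and has $n+1$ elements. Deleting $e$ from it leaves $x[R]$. Therefore $x[R]$ is a state and $e \notin \cl(x[R])$.

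Follow the tour up to $x$, and then sweep $R$. This makes at least one move, because $I_R \not\subseteq \cl(x)$. By \eqref{eq:sweep}, we can next replace $a$ with $e$. The new state agrees with $y$ outside $R$. Its entries at the positions in $N$ lie in $L$, and hence span $L$. The remaining moves of the old tour avoid $N$. By (F2), they can still be made, and they give the same closures as before. The resulting tour contradicts the choice of $R$.

Next, assume that $I_R \subseteq L := \cl(J_R)$. Since $R$ is not tight, there are $k \in R$ and $u \in U_k \setminus L$. By \eqref{eq:cap}, some state $x$ of the tour satisfies $u \notin \cl(x)$. By (F1) and (F2), $x[R]$ is a state with closure $\cl(x)$, so $x[R]+u$ is independent and has $n+1$ elements.

Follow the tour up to $x$, replace $j_k$ with $u$, and call the new state $y$. Then $y[R-k] = x[R]+u-i_k$ is a state whose closure does not contain $i_k$. Sweep $R-k$. By \eqref{eq:sweep} and $i_k \succsim u$, we can then replace $u$ with $i_k$. The entries at the positions in $R$ again lie in $L$ and span it. By (F2), the remaining moves of the old tour can be made and give the same closures as before. A move has now been made at $k$, which again contradicts the choice of $R$.
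\end{proof}

An independent set $X$ is \emph{intermediate} if $J \le_0 X \le_0 I$. Such a set has $n$ elements, and its $k$th best element lies in $U_k$. By Lemma~\ref{lem:margin}, every set on a chain from $J$ to $I$ is intermediate.

\begin{lemma}\label{lem:split}
Let $F \subseteq U$ satisfy $|X \cap F| = r(F)$ for every intermediate set $X$. Then $J \sqsubseteq I$ if and only if $J \cap F \sqsubseteq I \cap F$ in $\M|F$ and $J \setminus F \sqsubseteq I \setminus F$ in $\M/F$.
\end{lemma}
\begin{proof}
A set $X$ with $|X \cap F| = r(F)$ is independent exactly when $X \cap F$ is a base of $\M|F$ and $X \setminus F$ is independent in $\M/F$. Each step of a chain from $J$ to $I$ exchanges two elements of $F$ or two elements of $U \setminus F$. Hence the chain splits into the two required chains. Conversely, these two chains can be carried out one after the other.
\end{proof}

\section{Results}

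We first show how much the inclusion $\mathcal{S} \subseteq \mathcal{C}$ can be improved, and then prove the lower bounds.

\begin{theorem}\label{thm:margin}
Let $\mu$ be a matching. If $B_\mu(h) \le_1 \mu(h)$ for every hospital $h$, then $\mu \in \Call$. If $\mu \in \Call$, then $B_\mu(h) \le_0 \mu(h)$ for every hospital $h$. In the first assertion, $\le_1$ cannot be replaced by $\le_0$, even for one hospital with a partition matroid.
\end{theorem}
\begin{proof}
The two implications follow from Lemmas~\ref{lem:chain} and~\ref{lem:margin}. For the last assertion, let the only hospital $h$ have the ranking $e_1 \succ e_2 \succ e_3 \succ e_4$. It may take at most one of $e_1,e_4$ and at most one of $e_2,e_3$. For $\mu := \{e_1,e_3\}$, we have $B_\mu(h) = \{e_2,e_4\} \le_0 \mu(h)$. Every base contains $e_2$ or $e_3$, and no step replaces $e_2$ with $e_3$. Hence $B_\mu(h) \not\sqsubseteq \mu(h)$, and $\mu \notin \Call$.
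\end{proof}

The sufficient condition can certify matchings almost twice as large as any weakly stable matching. Let $h$ rank the doctors as $s_1 \succ s_2 \succ d_1 \succ d_1' \succ \dots \succ d_q \succ d_q'$, and let its only constraints be to take at most one of $d_k,d_k'$ for each $k$. All doctors rank $h$ first, and only $d_1,\dots,d_q$ accept a second hospital, which has capacity $q$. The unique weakly stable matching has size $q+2$. The matching that sends $d_1,\dots,d_q$ to the second hospital and all other doctors to $h$ has size $2q+2$, and it satisfies the sufficient condition.

\begin{theorem}\label{thm:laminar}
If every $\M_h$ is a laminar matroid given by its classes and upper quotas, then we can decide in polynomial time whether a given matching belongs to $\Call$, and whether it belongs to $\Cex$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:chain}, it suffices to decide whether $J \sqsubseteq I$ in a laminar matroid $\M$. If $|J| > |I|$, the answer is no. If $|J| < |I|$, we add $|I|-|J|$ new elements to both $U$ and $J$. They belong to no class, and they are tied below all old elements. This preserves the answer, because replacing a new element with an old one corresponds to adding the old one. Thus we may assume that $|I| = |J| = n$.

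We use the following recursive procedure. If $J \not\le_0 I$, answer no. Otherwise, if $n \le 1$, answer yes. If $n \ge 2$, discard every class with $c(P) \ge n$. This does not change which $n$-element sets are independent. From now on, $\M$ denotes the resulting matroid.

Starting from $T := [n]$, repeatedly delete an index $k \in T$ with $U_k \not\subseteq \cl(J_T)$. No index of a tight set is ever deleted, so the final set $T$ is the largest tight set. If $T = \emptyset$, answer yes by Lemma~\ref{lem:euler}. Otherwise, we find a set $F$ as in Lemma~\ref{lem:split} with $0 < r(F) < n$.
\begin{itemize}
\item If $T \ne [n]$, let $F := \cl(J_T)$. For each $k \in T$, the $k$th best element of an intermediate set lies in $U_k \subseteq F$. Hence every intermediate set has exactly $|T| = r(F)$ elements in $F$.
\item If $T = [n]$, then every intermediate set is a base of $\M|W$, where $W := \cl(J)$. Let $F := P \cap W$ for a maximal class $P$ containing $j_1$, or let $F := \{j_1\}$ if there is no such class. By laminarity, $\M|W$ is the direct sum of $\M|F$ and $\M|(W \setminus F)$. Hence each of its bases has $r(F)$ elements in $F$. Since $j_1 \in F$ and all remaining quotas are below $n$, we have $0 < r(F) < n$.
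\end{itemize}
Apply the procedure to the two instances in Lemma~\ref{lem:split}, and answer yes if both answers are yes. Both matroids are laminar. The restriction has classes $P \cap F$ with quotas $c(P)$, and the contraction has classes $P \setminus F$ with quotas $c(P) - |P \cap J \cap F|$. The sets in the two instances have the positive sizes $r(F)$ and $n-r(F)$. Thus there are $O(n)$ calls, each taking polynomial time.
\end{proof}

The next two proofs use the same kind of market. It has one hospital $h$ and $2n$ doctors, and the ranking is
\[
i_1 \succ j_1 \succ i_2 \succ j_2 \succ \dots \succ i_n \succ j_n.
\]
The matroid will have $I = \{i_1,\dots,i_n\}$ and $J = \{j_1,\dots,j_n\}$ among its bases. For $S \subseteq [n]$, define $X_S := I_S \cup J_{[n] \setminus S}$. We call an ordering of $[n]$ \emph{admissible} if $X_S$ is a base for each of its initial segments $S$.

Here $U_k = \{i_k,j_k\}$. Thus every intermediate set has the form $X_S$, and every step of a chain from $J$ to $I$ replaces some $j_k$ with $i_k$. Moreover, $I$ and $J$ are matchings with $B_I(h) = J$ and $B_J(h) = I$. Lemma~\ref{lem:chain} gives
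\begin{equation}\label{eq:order}
I \in \Call \iff J \notin \Cex \iff \text{an admissible ordering exists.}
\end{equation}

\begin{theorem}\label{thm:np}
Consider markets with one hospital that has a strict ranking and a laminar matroid with lower quotas. Then deciding whether a given matching belongs to $\Call$ is NP-complete, and deciding whether it belongs to $\Cex$ is coNP-complete. This holds even if every element lies in at most two classes.
\end{theorem}
\begin{proof}
Under a strict ranking, every step increases $w$. Hence a chain has at most $|E|^2$ steps, and Lemma~\ref{lem:chain} gives membership in NP and coNP, respectively.

For hardness, we use \eqref{eq:order}. We call the indices in $[n]$ \emph{events}. For a set $S$ of events that have occurred, let $\chi$ be its characteristic function. Quotas on $X_S$ can express the following two kinds of constraints, where $Y,Z$ are disjoint sets of events.
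\begin{itemize}
\item A \emph{counter} is a constraint $\chi(Y) - \chi(Z) \le b$. It is expressed by the class $I_Y \cup J_Z$ with upper quota $|Z|+b$.
\item For distinct events $s,t \notin Y \cup Z$ and $|Y| = |Z|$, the \emph{frame} $(s,t;Y,Z)$ is the constraint
\[
0 \le \chi(Y) - \chi(Z) \le \chi(s) - \chi(t).
\]
It is expressed by the class $P := I_Y \cup J_Z$ with lower quota $|Z|$ and the class $P + j_s + i_t$ with upper quota $|Z|+1$.
\end{itemize}
Quotas that are not specified are vacuous.

In an ordering whose initial segments satisfy a frame, every event of $Y \cup Z$ occurs after $s$ and before $t$. Indeed, such an event changes the non-negative integer $\chi(Y)-\chi(Z)$, so this integer is positive just before or just after the event. At that moment $\chi(s)=1$ and $\chi(t)=0$. Conversely, the frame is satisfied if $s$ occurs first, then events of $Y$ and $Z$ occur alternately starting with $Y$, and $t$ occurs last. We call this \emph{running} the frame.

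We reduce from \textsc{Vertex Cover}~\cite{Ka}. Let $(W,\Lambda)$ be a graph without isolated vertices, and let $K$ be an integer with $0 \le K < |W|$. We create the following frames, and the events are exactly those named in them.
\begin{align*}
&\big(s_v, t_v;\ \{p_{v,a} \mid v \in a \in \Lambda\},\ \{p'_{v,a} \mid v \in a \in \Lambda\}\big) && (v \in W),\\
&\big(y, z;\ \{q'_a \mid a \in \Lambda\},\ \{q_a \mid a \in \Lambda\}\big),\\
&\big(z, y';\ \{g_l \mid l \in [|W|-K]\},\ \{g'_l \mid l \in [|W|-K]\}\big).
\end{align*}
We also create the counters
\begin{align}
\chi(q_a) - \chi(p_{u,a}) - \chi(p_{v,a}) &\le 0 \qquad (a = \{u,v\} \in \Lambda), \label{eq:edge}\\
\sum_{v \in W} \chi(s_v) - \sum_{l} \chi(g_l) &\le K. \label{eq:budget}
\end{align}

Only the events $s_v$, $q_a$, $p_{v,a}$, $g_l$, and $z$ appear in more than one constraint, and each of them appears in exactly two. For $k = s_v$ or $q_a$, a frame uses $j_k$ and a counter uses $i_k$. For $k = p_{v,a}$ or $g_l$, a frame uses $i_k$ and a counter uses $j_k$. One frame uses $i_z$ and another uses $j_z$. Hence the classes of different constraints are disjoint. The family is laminar, and every element lies in at most two classes. All constraints hold for $S = \emptyset$ and $S = [n]$. Thus the $n$-element sets meeting the quotas are the bases of a matroid, and they include $I$ and $J$.

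Suppose that an admissible ordering exists, and consider the moment just before $z$. By the last two frames, every $q_a$ has occurred and no $g_l$ has occurred. By \eqref{eq:budget}, the set $W'$ of vertices $v$ for which $s_v$ has occurred has size at most $K$. By \eqref{eq:edge}, every edge $a$ has an end $v$ for which $p_{v,a}$ has occurred. The frame of $v$ then implies $v \in W'$. Thus $W'$ is a vertex cover.

Conversely, let $W'$ be a vertex cover of size at most $K$. Run the frames of the vertices in $W'$, then the last two frames with their shared event $z$, and then the frames of the other vertices. Each $q_a$ is preceded by some $p_{v,a}$, so \eqref{eq:edge} always holds. Until all $g_l$ have occurred, at most $K$ events $s_v$ have occurred, and afterwards \eqref{eq:budget} holds automatically. Hence this ordering is admissible.
\end{proof}

The next proof adapts the use of sparse paving matroids in~\cite{KMS}.

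\begin{theorem}\label{thm:oracle}
Let $n \ge 2$ be even. Consider markets with $2n$ doctors and one hospital that has a strict ranking and a matroid given by an independence oracle. Every randomized algorithm that decides membership in $\Call$ with error probability at most $1/3$ makes at least $\frac13\binom{n}{n/2}$ queries in expectation on some instance. The same holds for $\Cex$.
\end{theorem}
\begin{proof}
Define $\mathcal{H} := \{X_S \mid |S| = n/2\}$. Two distinct members of $\mathcal{H}$ share at most $n-2$ elements. Hence, for every $\mathcal{H}' \subseteq \mathcal{H}$, the $n$-element sets outside $\mathcal{H}'$ are the bases of a matroid $\M(\mathcal{H}')$ in which all smaller sets are independent (see \cite[Lemma~2.3]{KMS}).

There is no admissible ordering for $\M(\mathcal{H})$. For $X_S \in \mathcal{H}$, every ordering that begins with $S$ is admissible for $\M(\mathcal{H} - X_S)$. The two oracles differ only on $X_S$. By \eqref{eq:order}, the algorithm must therefore query $X_S$ with probability at least $1/3$ when it runs on $\M(\mathcal{H})$. Summing over $\mathcal{H}$ gives the bound.
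\end{proof}

We now turn to the size of matchings in $\mathcal{C}$. Here the preferences over sets are part of the input.

\begin{theorem}\label{thm:size}
Let $0<\varepsilon<1$ be a constant. Unless $\mathrm{P} = \mathrm{NP}$, no polynomial-time algorithm always finds a matching in $\mathcal{C}$ whose size is at least $1/(2-\varepsilon)$ times the maximum size of a matching in $\mathcal{C}$. This holds even if all matroids are uniform, all preferences are strict, and the preferences of the hospitals are additive with given weights.
\end{theorem}
\begin{proof}
We reduce from \textsc{Clique}~\cite{Ka}. Let $(W,\Lambda)$ be a simple graph, and let $K \ge 2$. Define
\[
\kappa := \tbinom{K}{2}, \quad L := 2|\Lambda|+2, \quad \gamma := |W|L + 3|\Lambda| + 2, \quad m := \lceil 4/\varepsilon \rceil, \quad q := m(\gamma+1).
\]
There are hospitals $b_1,\dots,b_m$ of capacity $q+1$ and a hospital $b_0$ of capacity $mq$. There are $mq$ \emph{mobile} doctors. Each has the preference list $b_1,\dots,b_m,b_0$, from best to worst, and has weight $2$ at each of these hospitals. For each $l \in [m]$, there are $q$ \emph{local} doctors who accept only $b_l$ and have weight $1$.

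For each $l \in [m]$, we add a separate \emph{module}. Its hospitals are $g$ with capacity $KL+1$, a hospital $h_a$ with capacity $2$ for each $a \in \Lambda$, and $h_*$ with capacity $|\Lambda|+1$. Its $\gamma$ doctors are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Doctors & Preference list & Weights\\
\hline
one doctor & $g$ & $1$\\
a group of $L$ doctors for each $v \in W$ & $g$, then all $h_a$ with $v \in a$ & $1$ at $g$, $2$ at each $h_a$\\
two doctors for each $a \in \Lambda$ & $h_a$ & $3$\\
a doctor $d_a$ for each $a \in \Lambda$ & $h_a$, $h_*$ & $5$ at $h_a$, $2$ at $h_*$\\
a doctor $d_*$ & $h_*$, $b_l$ & $2\kappa-1$ at $h_*$, $q+3$ at $b_l$\\
\hline
\end{tabular}
\end{center}
In the second row, the hospitals $h_a$ are ordered arbitrarily. Finally, at each hospital we number the edges $1,2,\dots$ and add $2^{-s}$ to the weight of edge $s$. Distinct sets then have distinct weights, and every strict inequality between the original integer weights of two sets is preserved. We use only such inequalities, so we calculate with the integer weights.

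First, assume that the graph has a clique $W'$ of size $K$. We define a matching $\mu$ as follows, and we check the condition of Lemma~\ref{lem:local} at each hospital.
\begin{itemize}
\item Each $g$ receives the doctor who accepts only $g$ and the groups of the vertices in $W'$. To break the possible tie with a set of other group doctors, we give the doctor who accepts only $g$ the number $1$ in the numbering above. Then $\mu(g)$ has the largest possible integer weight $KL+1$, and its added weight is at least $1/2$. Every subset of $A_\mu(g)$ has added weight below $1/2$. This is the one comparison in which the added weights matter.
\item If $a \subseteq W'$, then $h_a$ receives its two doctors of weight $3$. Only $d_a$, of weight $5$, appears in $A_\mu(h_a)$.
\item If $a \not\subseteq W'$, then $h_a$ receives $d_a$ and one doctor of weight $3$, for a total of $8$. Independent subsets of $A_\mu(h_a)$ have weight at most $5$.
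\item Each $h_*$ receives the $\kappa$ doctors $d_a$ with $a \subseteq W'$, for a total of $2\kappa$. Only $d_*$, of weight $2\kappa-1$, appears in $A_\mu(h_*)$.
\item For $l \in [m]$, the hospital $b_l$ receives its local doctors and the doctor $d_*$ of its module, for a total of $2q+3$. Only mobile doctors appear in $A_\mu(b_l)$, so its independent subsets have weight at most $2q+2$.
\item The hospital $b_0$ receives all mobile doctors, and $A_\mu(b_0) = \emptyset$.
\end{itemize}
Thus $\mu \in \mathcal{C}$ and $|\mu| \ge 2mq$.

Next, assume that the graph has no clique of size $K$, and let $\mu \in \mathcal{C}$. We claim that $d_*$ is matched to $h_*$ in every module. Suppose that this fails in some module. Then $d_*$ appears in $A_\mu(h_*)$. Since $2\kappa-2 < 2\kappa-1$, Lemma~\ref{lem:local} implies that $h_*$ receives at least $\kappa$ doctors $d_a$.

For each such edge $a$, the doctor $d_a$ appears in $A_\mu(h_a)$, and $\mu(h_a)$ has weight at most $6$. An unmatched doctor in the group of an end of $a$ would form, together with $d_a$, an independent subset of $A_\mu(h_a)$ of weight $7$. Hence the groups of both ends of $a$ are completely matched. The hospitals that accept the group doctors of this module have $KL+1+2|\Lambda| < (K+1)L$ seats in total, so at most $K$ groups are completely matched. We obtain $\kappa$ edges on at most $K$ vertices, and they form a clique of size $K$. This contradiction proves the claim.

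Some $b_l$ with $l \in [m]$ receives at most $q$ mobile doctors. By the claim, $\mu(b_l)$ has weight at most $2q+1$. If $b_0$ received at least $q+1$ mobile doctors, then $A_\mu(b_l)$ would contain an independent set of weight $2q+2$. Hence $|\mu(b_0)| \le q$, and
\[
|\mu| \le m\gamma + m(q+1) + q = (m+2)q.
\]

The construction has polynomial size, and $2m/(m+2) > 2-\varepsilon$. Therefore an algorithm as in the statement would return more than $(m+2)q$ edges exactly when the graph has a clique of size $K$.
\end{proof}

We close with the implications for other definitions of stability. Suppose that a definition uses only the rankings and the constraints, and that it forbids blocking structures of polynomial size that can be checked in polynomial time. Pairs, as in the three definitions in~\cite{K}, are one example. Testing such a condition is in coNP. By Theorem~\ref{thm:np}, no such definition describes $\Call$ for laminar matroids with lower quotas, unless $\mathrm{NP} = \mathrm{coNP}$. Thus the equalities for the strong core and the super core have no counterpart of this kind for $\Call$.

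This difficulty comes from knowing only the rankings. If each hospital can be asked to compare two sets, then the proof of Lemma~\ref{lem:chain} tests membership in $\mathcal{C}$ with one comparison per hospital. Theorem~\ref{thm:size}, in contrast, holds when all preferences are known. Unless $\mathrm{P} = \mathrm{NP}$, returning a weakly stable matching already achieves the best constant approximation factor for a largest matching in the weak core.

\begin{thebibliography}{99}

\bibitem{ABLLM} H.~Aziz, P.~Bir\'o, J.~Lang, J.~Lesca, and J.~Monnot. Efficient reallocation under additive and responsive preferences. \emph{Theoretical Computer Science}, 790, 2019. arXiv:1604.01091.

\bibitem{BC} P.~Bir\'o and G.~Cs\'aji. Strong core and Pareto-optimal solutions for the multiple partners matching problem under lexicographic preferences. arXiv:2202.05484, 2022.

\bibitem{BJNO} A.~G. Bonifacio, N.~Juarez, P.~Neme, and J.~Oviedo. Core and stability notions in many-to-one matching markets with indifferences. \emph{International Journal of Game Theory}, 53, 2024. arXiv:2203.16293.

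\bibitem{CP} C.~Boutilier, R.~I. Brafman, C.~Domshlak, H.~H. Hoos, and D.~Poole. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. \emph{Journal of Artificial Intelligence Research}, 21, 2004.

\bibitem{BEL} S.~Bouveret, U.~Endriss, and J.~Lang. Fair division under ordinal preferences: Computing envy-free allocations of indivisible goods. In \emph{Proceedings of ECAI}, 2010.

\bibitem{B} R.~A. Brualdi. Comments on bases in dependence structures. \emph{Bulletin of the Australian Mathematical Society}, 1, 1969.

\bibitem{CKY} G.~Cs\'aji, T.~Kir\'aly, and Y.~Yokoi. Approximation algorithms for matroidal and cardinal generalizations of stable matching. In \emph{Proceedings of SOSA}, 2023. arXiv:2208.09583.

\bibitem{F} T.~Fleiner. A fixed-point approach to stable matchings and some applications. \emph{Mathematics of Operations Research}, 28, 2003.

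\bibitem{FK} T.~Fleiner and N.~Kamiyama. A matroid approach to stable matchings with lower quotas. \emph{Mathematics of Operations Research}, 41, 2016.

\bibitem{GS} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69, 1962.

\bibitem{Hi} C.~Hierholzer. Ueber die M\"oglichkeit, einen Linienzug ohne Wiederholung und ohne Unterbrechung zu umfahren. \emph{Mathematische Annalen}, 6, 1873.

\bibitem{Hu} C.-C. Huang. Classified stable matching. In \emph{Proceedings of SODA}, 2010.

\bibitem{K} N.~Kamiyama. The set of stable matchings and the core in a matching market with ties and matroid constraints. arXiv:2405.00342, 2024.

\bibitem{Ka} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}. Plenum Press, 1972.

\bibitem{KI} Y.~Kawase and A.~Iwasaki. Approximately stable matchings with general constraints. arXiv:1907.04163, 2019.

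\bibitem{KMS} Y.~Kobayashi, R.~Mahara, and T.~Schwarcz. Reconfiguration of the union of arborescences. arXiv:2304.13217, 2023.

\bibitem{O} J.~Oxley. \emph{Matroid Theory}. Oxford University Press, second edition, 2011.

\end{thebibliography}

\end{document}
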